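# The limits of sparse process flexibility under worst-case disruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse flexibility designs are usually analyzed under the assumption that any plant can be equipped for any product. We ask how much worst-case performance they can retain when arcs must come from an arbitrary network of feasible pairs. The answer is governed by the convex envelope of the Plant Cover Index under Disruptions (PCID). With $m$ plants, $n$ products and $\alpha$ arc disruptions, $O(m+n+\alpha)$ arcs attain this envelope up to any fixed fraction of total capacity. Conversely, for $\alpha=0$, every PCID is reproduced at scale by networks whose sparse designs attain essentially no more than its envelope.

Suppose that plants have unit capacity, demand is fixed and bounded, and the network guarantees sales $R$ under $\alpha$ arc and $\gamma$ plant disruptions. Then a sparse design guarantees $\frac34R^2/(R+\gamma)-\varepsilon R-O(1)$, and for $\alpha=0$ a forest guarantees $R^2/(R+\gamma)$. Neither the factor $3/4$ nor the factor $R/(R+\gamma)$ can be improved on its own. With additive error $\varepsilon(m+n)+O(1)$, the same guarantees hold in expectation for independent bounded demands. When demand is also adversarial, there are networks with worst-case sales at least $n^{1-\eta}$ in which every design with at most $n^{2-\eta}$ arcs has worst-case sales zero.

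**Keywords:** Worst-case analysis; process flexibility design; disruptions; plant cover index; sparsification

## 1. Introduction

A central message of the process flexibility literature is that a few well-chosen arcs deliver nearly all the benefit of full flexibility (Jordan and Graves, 1995). Mehmanchi *et al.* (2020) tested this message against worst-case plant and arc disruptions. They expressed worst-case sales through a single index, PCID. They also found that enough arc disruptions erase the advantage of a long chain over disconnected short chains.

If every plant can be equipped for every product, the natural remedy is to replace the chain by an expander. Real plants, however, can only take on products that resemble what they already make. A firm therefore chooses its design inside a network of feasible arcs, and its benchmark is the design that installs all of them. If this network is robust, must it contain a sparse design that is almost as robust?

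We show that it need not, and we determine how much can be lost. The collapse that Mehmanchi *et al.* found for chains can affect *every* sparse design in a network, even when the network itself performs almost like full flexibility.

### 1.1. Results and contributions

In Section 3, we show that every network contains a design with $O_\varepsilon(m+n+\alpha)$ arcs whose PCID is at least the convex envelope of the network's PCID, up to $\varepsilon$ times total capacity. For given $\alpha$ and $\gamma$, one design serves all symmetric demand uncertainty sets.

In Section 4, we prove the converse for $\alpha=0$. Every network has large versions, with $N$ copies of each vertex and essentially the same scaled PCID, in which $N^{1+\Omega(1/\ln\ln N)}$ arcs are needed to exceed the envelope by $\varepsilon N$. We also give networks in which adversarial 0/1 demand, together with the loss of any fixed fraction of plants, shuts down every design with at most $n^{2-\eta}$ arcs.

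In Section 5, we take unit plant capacities and fixed demand. Let $R$ be the worst-case sales of the network. Up to the error terms in Theorem 4, sparse designs retain the following fractions of $R$.

| Disruptions | Fraction retained | Best possible? |
|---|---|---|
| arcs only | $3/4$ | yes |
| plants only | $R/(R+\gamma)$ | yes, for every rational $\gamma/R$ |
| both | $\frac34R/(R+\gamma)$ | yes, at $\gamma/R=0$ and $1/2$ |

In Section 6, we extend these guarantees, with additive error $\varepsilon(m+n)+O(1)$, to expected sales under independent bounded demands and worst-case disruptions. Mehmanchi *et al.* (2020, Section 4.3) introduced this measure and left its analysis open.

### 1.2. Literature review

Simchi-Levi and Wei (2015) introduced the plant cover index, which Mehmanchi *et al.* (2020) extended to disruptions. Chou *et al.* (2011) used expanders to obtain worst-case guarantees under bounded demand variation. Chen *et al.* (2015) and Li *et al.* (2026) studied optimal sparse designs under random demand. These flexibility constructions may use any plant–product pair.

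Arbitrary networks appear in the literature on matching sparsifiers. The closest result is due to Assadi and Bernstein (2019), building on Goel *et al.* (2012). For unit capacities and demands, they retain $2/3-\varepsilon$ of the maximum matching after *each* set of $\alpha$ arc failures, using $O_\varepsilon(m+n+\alpha)$ arcs. They also show that $2/3$ is optimal for this requirement.

Our criterion compares the worst case of the design with the worst case of the network, and its optimal constant turns out to be different. A scenario in which the design loses to the network no longer proves an impossibility result. One must also show that the network performs well in all other scenarios. We obtain this from isoperimetry on the sphere.

Several of our tools have earlier sources.

- Graphs on spheres were used by Bollobás and Erdős (1976) and Feige and Schechtman (2002). Lemma 2 is a variant of the spherical proximity graphs and the projection argument of Kwok *et al.* (2022).
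- The arc counts in Section 4 parallel the Ruzsa–Szemerédi graphs of Fischer *et al.* (2002) and Alon *et al.* (2012).
- Pricing the disruption budget is standard in interdiction (Burch *et al.*, 2003).
- For $\gamma=0$, Lemma 3 is essentially the $4/3$ rounding argument of Könemann *et al.* (2011) for partial covering.

For independent *random* arc failures, sparse subgraphs retain a $1-\varepsilon$ fraction of the expected matching (Behnezhad *et al.*, 2020; Behnezhad, 2026; Derakhshan *et al.*, 2026). Lemma 4 is a counterpart for random vertex capacities and capacitated arcs. Like Behnezhad (2026), it perturbs vertex weights and bounds covariances.

## 2. Definitions

### 2.1. Networks, designs and PCID

Let $A$ be a set of $m$ plants with capacities $c_i>0$, and let $B$ be a set of $n$ products. A *network* is a set $\mathcal G\subseteq A\times B$ of feasible arcs. A *design* is any subset $\mathcal D\subseteq\mathcal G$. Arcs are uncapacitated. We write $w(S)=\sum_{v\in S}w_v$ and $x^+=\max\{x,0\}$.

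Fix a nonempty compact demand set $\mathcal U\subseteq\mathbb R_+^B$ and integers $\alpha,\gamma\ge0$. The *worst-case sales* $R(\mathcal D)$ are the smallest maximum flow through $\mathcal D$ over all $d\in\mathcal U$ and all removals of at most $\alpha$ arcs and $\gamma$ plants.

A *cut* is a pair $(X,Y)$ with $X\subseteq A$ and $Y\subseteq B$. It *covers* the arcs with an endpoint in $X\cup Y$. Let $\ell_{\mathcal D}(X,Y)$ count the arcs of $\mathcal D$ that it leaves uncovered. Writing $\Gamma\subseteq A$ for the disrupted plants, the max-flow min-cut theorem gives
$$R(\mathcal D)=\min\{c(X\setminus\Gamma)+d(Y):\ d\in\mathcal U,\ \ell_{\mathcal D}(X,Y)\le\alpha,\ |\Gamma|\le\gamma\}.\tag{1}$$

PCID, minimized over plant disruptions, is
$$\delta_{\mathcal D}(k,\alpha,\gamma)=\min\{c(X\setminus\Gamma):\ |Y|\le k,\ \ell_{\mathcal D}(X,Y)\le\alpha,\ |\Gamma|\le\gamma\}.$$

The set $\mathcal U$ is *symmetric* if it is invariant under permutations of products. In that case, let $\Delta_k$ be the least total demand of $k$ products over $\mathcal U$. Then (1) gives the representation of Mehmanchi *et al.* (2020):
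$$R(\mathcal D)=\min_{0\le k\le n}\{\delta_{\mathcal D}(k,\alpha,\gamma)+\Delta_k\}.\tag{2}$$

### 2.2. Random cuts and the convex envelope

The lower convex envelope of PCID is obtained by letting $(X,Y,\Gamma)$ be random and imposing the budgets in expectation:
$$\underline\delta_{\mathcal G}(k,\alpha,\gamma)=\min\{\mathbb E\,c(X\setminus\Gamma):\ \mathbb E|Y|\le k,\ \mathbb E\,\ell_{\mathcal G}(X,Y)\le\alpha,\ \mathbb E|\Gamma|\le\gamma\}.$$

Let $\Phi_{\mathcal D}(w,\lambda)$ be the maximum flow through $\mathcal D$ when each vertex $v$ has capacity $w_v\ge0$ and each arc has capacity $\lambda$. For $y\in[0,1]^{A\cup B}$ and $e=(i,j)$, put $s_e(y)=(1-y_i-y_j)^+$. Then
$$\Phi_{\mathcal D}(w,\lambda)=\min_{X,Y}\{w(X\cup Y)+\lambda\ell_{\mathcal D}(X,Y)\}=\min_y\Big\{w\cdot y+\lambda\sum_{e\in\mathcal D}s_e(y)\Big\}.\tag{3}$$

To see the second equality, draw $z$ uniformly from $[0,1]$ and take the *threshold cut*
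$$X=\{i:y_i>z\},\qquad Y=\{j:y_j\ge1-z\}.$$
It contains $v$ with probability $y_v$ and leaves $e$ uncovered with probability $s_e(y)$.

Finally, linear programming duality gives
$$\Lambda_{\mathcal D}(w):=\min\{\mathbb E\,w(X\cup Y):\ \mathbb E\,\ell_{\mathcal D}(X,Y)\le\alpha\}=\max_{\lambda\ge0}\{\Phi_{\mathcal D}(w,\lambda)-\lambda\alpha\}.\tag{4}$$

## 3. Sparse designs and the envelope of PCID

A bound that holds against random cuts is certified by a single flow. The next lemma shows that this flow can be given a small support.

**Lemma 1.** *Let $0\le V\le\Lambda_{\mathcal G}(w)$ and $0<\varepsilon<1$. Some design $\mathcal D$ with at most $m+n+\alpha/\varepsilon$ arcs satisfies $w(X\cup Y)\ge(1-\varepsilon)V$ whenever $\ell_{\mathcal D}(X,Y)\le\alpha$. If $\alpha=0$, then $\mathcal D$ can be a forest and the factor $1-\varepsilon$ can be dropped.*

*Proof.* Assume $V>0$. By (4), for some $\lambda$ there is a flow of value exactly $V+\lambda\alpha$ that respects $w$ and carries at most $\lambda$ on each arc. Put $\lambda'=\lambda+\varepsilon V/\alpha$, with $\lambda'=\infty$ if $\alpha=0$.

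Suppose that the arcs with flow in $(0,\lambda')$ contain a cycle. Increase and decrease the flow alternately along it until some arc reaches $0$ or $\lambda'$. This preserves the total flow at each vertex. Repeat until these arcs form a forest, and let $\mathcal D$ be the support of the flow.

If $\alpha=0$, then $\mathcal D$ is a forest and every cut covering it has weight at least $V$. Otherwise, at most $(V+\lambda\alpha)/\lambda'\le\alpha/\varepsilon$ arcs carry $\lambda'$. A cut leaving at most $\alpha$ arcs uncovered has weight at least $V+\lambda\alpha-\lambda'\alpha=(1-\varepsilon)V$. □

**Theorem 1.** *For every network $\mathcal G$, all $\alpha,\gamma$ and $0<\varepsilon<1$, some design $\mathcal D$ with at most $(m+n)/\varepsilon+\alpha/\varepsilon^2$ arcs satisfies*
$$\delta_{\mathcal D}(k,\alpha,\gamma)\ge\underline\delta_{\mathcal G}(k,\alpha,\gamma)-2\varepsilon c(A)\qquad\text{for all }k=0,\dots,n.$$

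*Proof.* Write $\underline\delta(k)=\underline\delta_{\mathcal G}(k,\alpha,\gamma)$, and first fix $k$. Dualizing the constraints on $\mathbb E|Y|$ and $\mathbb E|\Gamma|$ gives prices $\tau,\zeta\ge0$ such that
$$\underline\delta(k)+\tau k+\zeta\gamma=\Lambda_{\mathcal G}(w),$$
where $w_i=\min\{c_i,\zeta\}$ on plants and $w_j=\tau$ on products.

Apply Lemma 1 with $V=\Lambda_{\mathcal G}(w)\le c(A)$ to obtain $\mathcal D_k$. Every triple feasible for $\delta_{\mathcal D_k}(k,\alpha,\gamma)$ satisfies
$$c(X\setminus\Gamma)+\tau k+\zeta\gamma\ge w(X\cup Y)\ge V-\varepsilon c(A).$$
Hence $\delta_{\mathcal D_k}(k,\alpha,\gamma)\ge\underline\delta(k)-\varepsilon c(A)$.

Now group the values of $k$ by $\lfloor\underline\delta(k)/(\varepsilon c(A))\rfloor$. The claim is trivial in group $0$. Take the largest $k$ in each of the at most $1/\varepsilon$ other groups, and let $\mathcal D$ be the union of the corresponding designs. PCID is nonincreasing in $k$ and nondecreasing in the design, so the claim follows. □

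By (2), this design gives a sales guarantee for every symmetric demand set.

## 4. Worst-case performance in similarity networks

We now place plants and products on a sphere and allow arcs between nearby points. Any two large sets are then joined, which makes the network robust. However, a sparse collection of short arcs is almost entirely parallel to some hyperplane, and cutting along that hyperplane splits the design.

Let $\mu$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^q$, where $q\ge3$. We use three standard facts; see Matoušek (2002, Chapter 14) for the first two.

- **Isoperimetry.** Among sets of a given measure, a cap minimizes the measure of the neighborhood of any given radius.
- **Concentration.** If $\mu(U)\ge1/2$, the points at Euclidean distance at least $h$ from $U$ have measure at most $2e^{-qh^2/2}$.
- **Density.** A coordinate of a uniform point has density at most $\sqrt q$.

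### 4.1. The envelope cannot be exceeded

**Lemma 2.** *For every $\eta\in(0,1)$ there is $\nu>0$ such that, for all large $N$, some $\Sigma\subseteq[N]^2$ has the following properties.*

*(a) If $|S|,|T|\ge\eta N$, then $|\Sigma\cap(S\times T)|\ge N^{3/2}$.*

*(b) If $\Sigma'\subseteq\Sigma$ and $|\Sigma'|\le N^{1+\nu/\ln\ln N}$, then $[N]$ can be ordered so that all but at most $\eta N$ pairs of $\Sigma'$ have their entries at most $\eta N$ positions apart.*

*Proof.* Let $q=\lfloor\ln N/(10\ln\ln N)\rfloor$. Choose a maximal $1/q$-separated set of *sites* on $\mathbb S$. Their number is $P\le(1+2q)^q\le N^{1/10}$. Partition $\mathbb S$ into cells, each within distance $1/q$ of its site.

Place points $x_1,\dots,x_N$ at the sites, so that the number at each site is within one of $N$ times the measure of its cell. Choose $L\ge1$ with $2e^{-L^2/2}<\eta/2$, and put
$$\Sigma=\{(s,t):\|x_s-x_t\|\le4L/\sqrt q\}.$$

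(a) Let $\hat S$ be the union of the cells whose sites hold at least $\eta N/(4P)$ points of $S$. These sites hold at least $3\eta N/4$ points, so $\mu(\hat S)\ge3\eta/4-P/N\ge\eta/2$. Define $\hat T$ likewise.

Suppose that $\hat S$ and $\hat T$ were more than $2L/\sqrt q$ apart. Then one of their $L/\sqrt q$-neighborhoods would have measure at most $1/2$. Concentration, applied to the complement of that neighborhood, would give $\min\{\mu(\hat S),\mu(\hat T)\}<\eta/2$, a contradiction.

Hence a site of $\hat S$ and a site of $\hat T$ are within $2L/\sqrt q+2/q\le4L/\sqrt q$ of each other. They supply at least $(\eta N/(4P))^2\ge N^{3/2}$ pairs.

(b) Draw $u$ from $\mu$. Call $(s,t)$ *long* if $|\langle u,x_s-x_t\rangle|>\eta/(2\sqrt q)$. By concentration around hemispheres, a pair of $\Sigma$ is long with probability at most $4\exp(-q\eta^2/(128L^2))$. With $\nu=\eta^2/(2000L^2)$, the expected number of long pairs in $\Sigma'$ is at most $\eta N$ for large $N$.

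Fix $u$ attaining this bound and order $[N]$ by $\langle u,x_s\rangle$. Consider a pair that is not long. The cells of all points between its entries, inclusive, lie in a slab of width $\eta/(2\sqrt q)+2/q$. By the density bound, there are at most $N(\eta/2+2/\sqrt q)+P\le\eta N$ such points. □

We next use $\Sigma$ to replicate a network. A *template* is a network $\mathcal G$ with a subset $\mathcal F\subseteq\mathcal G$ of *shared* arcs. The network $\mathcal G_N$ has $N$ *layers*, each a copy of $A\cup B$ with the same capacities. The $N$ copies of a vertex form its *class*.

An arc outside $\mathcal F$ is copied within each layer. For $(i,j)\in\mathcal F$, the copy of $i$ in layer $s$ is joined to the copy of $j$ in layer $t$ whenever $(s,t)\in\Sigma$. We call a design in $\mathcal G_N$ *$\nu$-sparse* if it has at most $N^{1+\nu/\ln\ln N}$ arcs.

**Proposition 1.** *For every template and $\eta\in(0,1)$ there is $\nu>0$ such that, for all large $N$, the set $\Sigma$ can be chosen with the following properties.*

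*(a) Any cut leaving fewer than $N^{3/2}$ arcs of $\mathcal G_N$ uncovered can be enlarged by at most $\eta N$ vertices so that, for each $(i,j)\in\mathcal F$, it contains the whole class of $i$ or of $j$.*

*(b) Let $\mathcal D$ be $\nu$-sparse. Let $(X_r,Y_r)$, $r=1,\dots,4$, be template cuts covering $\mathcal F$, with probabilities $p_r$. There are disjoint sets $I_r$ of $\lfloor p_rN\rfloor$ layers and a set $Z$ of at most $\eta N$ plants with the following property. The cut formed by $Z$ and the copies of $(X_r,Y_r)$ in the layers $I_r$ leaves at most $N\sum_rp_r\ell_{\mathcal G}(X_r,Y_r)$ arcs of $\mathcal D$ uncovered.*

*Proof.* Apply Lemma 2 with $\eta'=\eta/(12(m+n))$, where $m$ and $n$ refer to the template.

For (a), complete every class in which the cut misses fewer than $\eta'N$ vertices. By Lemma 2(a), this includes an endpoint class of each shared arc.

For (b), let $\Sigma'$ consist of the pairs of layers used by shared arcs of $\mathcal D$. Order the layers by Lemma 2(b). Divide them into consecutive blocks $I_1,\dots,I_4$ and a remainder of fewer than four layers. Let $Z$ contain all plants in:

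- the remainder;
- layers within $\eta'N$ positions of the last layer of a block;
- the first entries of the exceptional pairs in Lemma 2(b).

These are at most $9\eta'N+8$ layers, so $|Z|\le\eta N$.

A shared arc of $\mathcal D$ whose plant is outside $Z$ has both endpoints in one block, so it is covered. Each layer in $I_r$ contributes at most $\ell_{\mathcal G}(X_r,Y_r)$ other uncovered arcs, and the remainder contributes none. □

We can now prove the converse of Theorem 1 for $\alpha=0$.

**Theorem 2.** *For every network $\mathcal G$ and $\varepsilon>0$ there is $\nu>0$ with the following property. For all large $N$, there is a network $\mathcal G_N$ on $N$ copies of each vertex such that, for all integers $k,\gamma\ge0$,*
$$N\delta_{\mathcal G}(k,0,\gamma)-\varepsilon N\le\delta_{\mathcal G_N}(kN,0,\gamma N)\le N\delta_{\mathcal G}(k,0,\gamma),$$
*whereas every $\nu$-sparse design $\mathcal D\subseteq\mathcal G_N$ satisfies*
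$$\delta_{\mathcal D}(kN,0,\gamma N)\le N\underline\delta_{\mathcal G}(k,0,\gamma)+\varepsilon N.$$

*Proof.* Use Proposition 1 with $\mathcal F=\mathcal G$ and $\eta\max_ic_i\le\varepsilon$. Copying an optimal triple into every layer gives the upper bound for $\mathcal G_N$.

For the lower bound, enlarge a feasible cut as in part (a). Let $(X_0,Y_0)$ consist of the template vertices whose classes it now contains. This cut covers $\mathcal G$, and $|Y_0|\le k$ because $\eta<1$. The most capacity that $\gamma N$ disruptions can remove from the classes of $X_0$ is that of the classes of its $\gamma$ largest plants. Thus at least $N\delta_{\mathcal G}(k,0,\gamma)$ remains. The enlargement added capacity at most $\varepsilon N$.

Finally, the linear program defining $\underline\delta_{\mathcal G}(k,0,\gamma)$ has an optimal solution supported on at most four triples $(X_r,Y_r,\Gamma_r)$. Each covers $\mathcal G$. Apply part (b) and disrupt the copies of $\Gamma_r$ in $I_r$. This gives a feasible triple for $\mathcal D$ with the claimed cost. □

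**Example 1.** Let $\mathcal G$ be the complete $b\times b$ network with unit capacities. For $k<b$,
$$\delta_{\mathcal G}(k,0,\gamma)=(b-\gamma)^+,\qquad\underline\delta_{\mathcal G}(k,0,\gamma)=(b-k-\gamma)^+.$$
The second expression is the PCID of the dedicated design, which has one product per plant. At these parameter values, $\mathcal G_N$ is therefore within $\varepsilon N$ of full flexibility. Yet none of its $\nu$-sparse designs gains more than $\varepsilon N$ over having no flexibility. □

### 4.2. Complete loss of sales

If demand and plant disruptions are both adversarial, almost quadratically many arcs may be needed to guarantee any sales.

**Theorem 3.** *Fix $\beta,\eta\in(0,1)$. For all large $n$, there are an integer $t$ and a network $\mathcal G$ with $n$ unit-capacity plants and $n$ products such that the following holds. Let $\mathcal U$ consist of all 0/1 vectors with $t$ ones, and let $\alpha=0$ and $\gamma=\lfloor\beta n\rfloor$. Then $R(\mathcal G)\ge n^{1-\eta}$, but $R(\mathcal D)=0$ for every design with at most $n^{2-\eta}$ arcs.*

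*Proof.* Fix $q\ge3$ with $8/(q+4)<\eta$, and let $h=n^{-2/(q+4)}$. Constants below depend only on $q$ and $\beta$. Let $F(a)$ be the measure of a cap of angular radius $a$. Its derivative is continuous and positive on $(0,\pi)$. Define $\rho$ by $F(\rho)=1-\beta$, and put $\phi=(\pi-\rho)/2$.

*Construction.* Bronshtein (1976) showed that there is a family $\mathcal K$ of $\exp(O(h^{-(q-1)/2}))$ sets such that every nonempty compact convex subset of the unit ball is within Hausdorff distance $h$ of a member. For $K\in\mathcal K$, let $K^+$ be the set of points of $\mathbb S$ within distance $h$ of $K$.

Our *test sets* are the sets $K^+$, together with the $h^{-O(1)}$ caps whose centers lie in a fixed $h$-net and whose radii are multiples of $h$. Draw $x_1,\dots,x_n$ independently from $\mu$. By Hoeffding's inequality, the number of points in a test set deviates from its mean by more than $hn$ with probability at most $2\exp(-2h^{-q/2})$. A union bound lets us fix points for which no such deviation occurs. In particular, every cap of radius $a$ contains at least $(F(a)-O(h))n$ points.

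Join plant $i$ to product $j$ when the angle between $x_i$ and $x_j$ is at most $\phi$.

*The network is robust.* Suppose that no arc joins a plant set $S$ to a nonempty product set $T$, and that $|S|\ge(1-\beta-h)n$. All inner products between their convex hulls are at most $\cos\phi$. Let $K_S,K_T\in\mathcal K$ approximate these hulls. Then $K_S^+$ and $K_T^+$ contain the points of $S$ and $T$, respectively, and lie within distance $2h$ of the hulls.

Inner products between $K_S^+$ and $K_T^+$ are therefore at most $\cos\phi+4h$, so their angular distance is at least $\phi-O(h)$. Since $\mu(K_S^+)\ge1-\beta-2h$, isoperimetry gives
$$\mu(K_T^+)\le1-F(\rho+\phi-O(h))=F(\phi)+O(h).$$
Thus $|T|\le(F(\phi)+C_1h)n$ for a constant $C_1$.

Set $t=\lceil(F(\phi)+(C_1+1)h)n\rceil$. Suppose that some scenario had a maximum matching smaller than $hn$. Its unmatched surviving plants and unmatched demanded products would violate the bound just proved. Hence $R(\mathcal G)\ge hn\ge n^{1-\eta}$.

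*Sparse designs fail.* For $u\in\mathbb S$, let $S_u$ be the plants within angle $\rho+C_2h$ of $u$. Let $T_u$ be the products within angle $\phi+C_2h$ of $-u$. For a large enough constant $C_2$, every $u$ satisfies $|S_u|\ge(1-\beta+h)n$ and $|T_u|\ge t$.

Fix an arc $(i,j)$ whose endpoints are at angle $b\le\phi$. Let $a$ and $a'$ be the angles from $u$ to $x_i$ and $x_j$. If $(i,j)\in S_u\times T_u$, then $a\le\rho+C_2h$ and $a'\ge\rho+\phi-C_2h$. The triangle inequality then gives
$$a=\rho+O(h),\qquad b=\phi+O(h),\qquad 0\le a+b-a'\le2C_2h.$$
Let $\omega$ be the angle at $x_i$ in this spherical triangle. The spherical law of cosines gives
$$\sin a\,\sin b\,(1+\cos\omega)=\cos a'-\cos(a+b)=O(h).$$
Consequently $\pi-\omega=O(\sqrt h)$.

For uniform $u$, the direction from $x_i$ to $u$ is uniform on a sphere of dimension $q-2$. The arc therefore lies in $S_u\times T_u$ with probability $O(h^{(q-2)/2})=O(h^{-3}/n)$.

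If $|\mathcal D|\le n^{2-\eta}$, then for some $u$ only $O(n^{1-\eta}h^{-3})\le hn$ arcs of $\mathcal D$ lie in $S_u\times T_u$. Disrupt their plants and all plants outside $S_u$. This removes at most $\gamma$ plants. Placing all demand in $T_u$ now gives zero sales. □

## 5. Sharp guarantees

From now on, all plants have unit capacity. Define $\psi(r)=r^2/(r+\gamma)$, with $\psi(0)=0$. This function is increasing, convex and 1-Lipschitz on $[0,\infty)$.

### 5.1. Fixed demand

Let $\mathcal U=\{d\}$ and $\kappa\ge\max\{1,\max_jd_j\}$. This case includes box uncertainty, whose worst demand is the lower corner of the box.

For $\zeta\in[0,1]$, let $w^\zeta$ equal $\zeta$ on plants and $d$ on products. Since $(|X|-\gamma)^+\ge\zeta(|X|-\gamma)$, equation (1) gives
$$R(\mathcal D)\ge\min\{w^\zeta(X\cup Y):\ell_{\mathcal D}(X,Y)\le\alpha\}-\zeta\gamma.\tag{5}$$

The next lemma bounds what the adversary gains from randomization.

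**Lemma 3.** *Let $r>0$ and $\zeta=r/(r+\gamma)$.*

*(i) If $\alpha=0$ and $r\le R(\mathcal G)$, then $\Lambda_{\mathcal G}(w^\zeta)\ge\zeta\gamma+\psi(r)$.*

*(ii) For any $\alpha$, if $r\le R(\mathcal G)-\kappa$, then $\Lambda_{\mathcal G}(w^\zeta)\ge\zeta\gamma+\frac34\psi(r)$.*

*Proof.* Represent a cut by the point $(x,v)=(d(Y)/r,|X|/r)$. Put $W=1+\gamma/r$ and $L(x,v)=Wx+v$. The weight of the cut is $\zeta rL(x,v)$. For random cuts with $\mathbb E\ell_{\mathcal G}\le\alpha$, we must therefore prove $\mathbb EL\ge W$ in (i) and $\mathbb EL\ge W-\frac14$ in (ii).

Call a point *costly* if $rx+(rv-\gamma)^+\ge r$. Equivalently, $x\ge1$ or $x+v\ge W$. Costly points have $L\ge W$. Every cut with $\ell_{\mathcal G}\le\alpha$ is costly by (1), which proves (i).

For (ii), replace the random cut by the threshold cut of its vertex marginals. This preserves $\mathbb EL$ and does not increase $\mathbb E\ell_{\mathcal G}$. Threshold cuts are nested. Minimizing $\mathbb EL$ over their mixtures under one budget constraint leaves at most two cuts.

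We may thus assume that $(X_1,Y_1)$ and $(X_2,Y_2)$ are used with probabilities $1-\theta$ and $\theta$, where $X_1\supseteq X_2$ and $Y_1\subseteq Y_2$. Denote their points by $(x_1,v_1)$ and $(x_2,v_2)$, and their mean by $(\bar x,\bar v)$. At least one of the two points is costly.

We claim that $(\bar x,v_1)$ and $(x_2,\bar v)$ are also costly. The function $\ell_{\mathcal G}(X_1,Y)$ is affine in the indicator of $Y$. Taking $Y_1$ and a fraction $\theta$ of each product in $Y_2\setminus Y_1$ gives demand $r\bar x$, and
$$(1-\theta)\ell_{\mathcal G}(X_1,Y_1)+\theta\ell_{\mathcal G}(X_1,Y_2)\le\alpha.$$
Minimizing demand under this single constraint is a fractional knapsack problem, so some optimum has at most one fractional coordinate. Rounding it up gives a set $Y$ with $\ell_{\mathcal G}(X_1,Y)\le\alpha$ and $d(Y)\le r\bar x+\kappa$. Since $R(\mathcal G)\ge r+\kappa$, the point $(\bar x,v_1)$ is costly. Exchanging plants and products proves the other half of the claim.

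If $\bar x\ge1$, then $\mathbb EL\ge W$. Assume that $\bar x<1$, and put $a=x_2-x_1$.

*Case 1: $(x_2,v_2)$ is costly.* Then $L(x_2,v_2)\ge\max\{W,Wa\}\ge W+(a-1)^+$. The claim gives $\bar x+v_1\ge W$, so $L(x_1,v_1)\ge W-\theta a$. Therefore
$$\mathbb EL\ge W-\theta(1-\theta)a+\theta(a-1)^+\ge W-\theta(1-\theta)\ge W-\tfrac14.$$

*Case 2: $(x_2,v_2)$ is not costly.* Then $x_2<1$, so the claim gives $x_2+\bar v\ge W$. The first point is costly, so $x_1+v_1\ge W$.

Put $z=W-x_1-\bar v$. The first inequality gives $z\le a$. The second, with $\bar v\ge(1-\theta)v_1$, gives $z\le\theta W$. Hence
$$\mathbb EL=W+(W-1)x_1+\theta Wa-z\ge W+(z^+)^2-z\ge W-\tfrac14.\qquad\square$$

**Theorem 4.** *Suppose that plants have unit capacity and demand is fixed. Let $R=R(\mathcal G)>0$ and $0<\varepsilon<1$.*

*(i) If $\alpha=0$, some forest $\mathcal D\subseteq\mathcal G$ satisfies $R(\mathcal D)\ge R^2/(R+\gamma)$.*

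*(ii) For any $\alpha$, some design with at most $m+n+\alpha/\varepsilon$ arcs satisfies*
$$R(\mathcal D)\ge\frac34\cdot\frac{R^2}{R+\gamma}-\varepsilon R-\kappa.$$

*Proof.* For (i), combine Lemma 3(i) at $r=R$ with Lemma 1 and (5).

Part (ii) is trivial if $R\le\kappa$. Otherwise, take $r=R-\kappa$ and $V=\zeta\gamma+\frac34\psi(r)\le r$. Lemmas 1 and 3(ii), with (5), give $R(\mathcal D)\ge\frac34\psi(r)-\varepsilon r$. Finally, $\psi(r)\ge\psi(R)-\kappa$. □

We next show that these bounds are attained, even when the design may have far more arcs.

**Theorem 5.** *Fix $\varepsilon\in(0,1)$ and integers $b\ge1$ and $g\ge0$. There is $\nu>0$ such that, for all large $N$, each row below is realized by a network with $\Theta(N)$ vertices, unit capacities and unit demands.*

| $\alpha$ | $\gamma$ | $R(\mathcal G_N)$ is at least | For every $\nu$-sparse design, $R(\mathcal D)$ is at most |
|---|---|---|---|
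| $0$ | $gN$ | $(b-\varepsilon)N$ | $(b^2/(b+g)+\varepsilon)N$ |
| $N$ | $0$ | $(2-\varepsilon)N$ | $(3/2+\varepsilon)N$ |
| $N$ | $N$ | $(2-\varepsilon)N$ | $(1+\varepsilon)N$ |

*Proof.* Use Proposition 1 with $\eta=\varepsilon$. The cost of a cut in (1) is $|Y|+(|X|-\gamma)^+$. Adding $\varepsilon N$ vertices raises it by at most $\varepsilon N$.

*First row.* Take the complete template with $b+g$ plants and $b$ products, with all arcs shared. After enlargement, a feasible cut contains all plants or all products. In either case it costs at least $bN$.

For a sparse design, use part (b) with the cuts $(A,\emptyset)$ and $(\emptyset,B)$, with probabilities $g/(b+g)$ and $b/(b+g)$. The resulting cut has at most $(g+\varepsilon)N$ plants and $b^2N/(b+g)$ products.

*Last two rows.* Write $\gamma=g'N$ with $g'\in\{0,1\}$. The template has two products and $1+g'$ central plants, joined by all possible shared arcs. Each product also has its own local plant, joined to it by an unshared arc.

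After enlargement, a feasible cut contains all $2N$ products or all $(1+g')N$ central plants. In the second case, it also covers at least $N$ of the $2N$ disjoint local arcs, which takes $N$ further vertices. In both cases it costs at least $2N$.

For a sparse design, use part (b) with two cuts of probability $1/2$ each. One consists of the central plants, and the other of the products. At most $N$ arcs remain uncovered, and the cost is at most
$$N+\Big(\frac{1+g'}2-g'\Big)^+N+\varepsilon N.$$
This gives both stated bounds. □

In the second row, total demand is $2N$. The network meets almost all of it after any $N$ arc disruptions, while every sparse design can be made to lose almost a quarter.

### 5.2. Symmetric demand uncertainty

Without arc disruptions, the same method gives an explicit bound for any symmetric demand set.

**Proposition 2.** *Let $\alpha=0$ and let $\mathcal U$ be symmetric. Suppose that $R(\mathcal G)\ge r$, where $r=\Delta_t>0$ for some $t$. Then some forest satisfies*
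$$R(\mathcal D)\ge\min_{0\le k\le t}\Big\{\Delta_k+\Big(r-\frac{(r+\gamma)k}t\Big)^+\Big\}.$$

*Proof.* Taking the $k$ smallest of $t$ demands shows that $\Delta_k\le rk/t$ for $k\le t$. By (1), a cut covering $\mathcal G$ with $|Y|=k<t$ has $|X|\ge\gamma+r(1-k/t)$. Hence every cut covering $\mathcal G$ satisfies
$$|X|+(r+\gamma)|Y|/t\ge r+\gamma.$$
Lemma 1 gives a forest whose covering cuts satisfy the same inequality. Substituting it into (1) proves the claim. □

**Example 2.** Let $\alpha=\gamma=0$ and let $\mathcal U\subseteq[1,9]^n$ be symmetric. After scaling, this is the demand range $[20,180]$ of Jordan and Graves (1995).

Put $z=k/t$. From $\Delta_k\ge k$ and $r\le\Delta_k+9(t-k)$ we get $\Delta_k/r\ge z/(9-8z)$. Moreover,
$$\frac z{9-8z}+1-z=\frac12+\frac{8(z-3/4)^2}{9-8z}\ge\frac12.$$
Taking the largest admissible $t$ gives a forest with $R(\mathcal D)\ge(R(\mathcal G)-9)/2$.

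The factor $1/2$ is optimal. Replicate the complete template with 12 plants and 4 products, with all arcs shared. Let $\mathcal U$ contain all vectors with $3N$ ones and $N$ nines. Proposition 1(a) gives $R(\mathcal G_N)\ge(12-9\eta)N$. Part (b), with probabilities $1/4$ for $(A,\emptyset)$ and $3/4$ for $(\emptyset,B)$, gives $R(\mathcal D)\le(6+\eta)N$ for every $\nu$-sparse design. □

## 6. Expected performance under worst-case disruptions

Let $R_d(\mathcal D)$ be the worst-case sales for demand $d$, and define $E(\mathcal D)=\mathbb E_d\,R_d(\mathcal D)$. The design is chosen before demand is known, and the disruptions are chosen afterwards. Write $M=m+n$.

The flow in Lemma 1 depends on demand. We therefore need one sparse design that supports a nearly optimal flow on average.

**Lemma 4.** *Let the weights $w_v\in[0,1]$ be independent, and let $0<\lambda\le1$ and $0<\varepsilon\le1/2$. Some design $\mathcal H$ with at most $2\varepsilon^{-21}M/\lambda$ arcs satisfies*
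$$\mathbb E\,\Phi_{\mathcal H}(w,\lambda)\ge\mathbb E\,\Phi_{\mathcal G}(w,\lambda)-6\varepsilon M.$$

*Proof.* **Step 1: Smoothing.** Independently with probability $\varepsilon$, replace each weight by a uniform sample from $[0,1]$. This changes each expected flow by at most $\varepsilon M$. It suffices to prove an error bound of $4\varepsilon M$ for the new weights.

Each marginal law now dominates $\varepsilon$ times Lebesgue measure on $[0,1]$. A smooth function of one weight therefore satisfies
$$\operatorname{Var}f\le\tfrac14(\max f-\min f)^2\le\tfrac14\int_0^1|f'|^2\le\frac{\mathbb E|f'|^2}{4\varepsilon}.$$
The Efron–Stein inequality and smooth approximation give, for every function with Euclidean Lipschitz constant $K$,
$$\operatorname{Var}f(w)\le K^2/(4\varepsilon).\tag{6}$$

**Step 2: Choice of design.** Define
$$\Psi_{\mathcal H}(w)=\min_{y\in[0,1]^{A\cup B}}\Big\{w\cdot y+\frac\varepsilon2\|y\|^2+\lambda\sum_{e\in\mathcal H}s_e(y)\Big\}.$$
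By (3), $0\le\Psi_{\mathcal H}\le\Phi_{\mathcal H}+\varepsilon M/2\le2M$. Choose $\mathcal H\subseteq\mathcal G$ to maximize $\mathbb E\Psi_{\mathcal H}-\varepsilon^{21}\lambda|\mathcal H|$. Comparison with the empty design gives the size bound.

Let $y=y(w)$ be the minimizer for $\mathcal H$. By strong convexity, the objective at any feasible $y'$ is at least $\Psi_{\mathcal H}+\frac\varepsilon2\|y'-y\|^2$. Adding these inequalities for two weight vectors shows that $y(w)$ is $1/\varepsilon$-Lipschitz.

Fix $e\in\mathcal G\setminus\mathcal H$ and put $s=s_e(y)$. Every $y'$ satisfies $s_e(y')\ge s/2$ or $\|y'-y\|^2\ge s^2/8$. Adding $e$ to $\mathcal H$ thus raises $\Psi$ by at least $\lambda\varepsilon s^2/16$. The choice of $\mathcal H$ implies
$$\mathbb E\,s_e(y)^2\le16\varepsilon^{20}.\tag{7}$$

**Step 3: Few omitted arcs matter.** Choose quantiles $t_v$ with $\Pr(y_v<t_v)\le\varepsilon\le\Pr(y_v\le t_v)$. Call an arc $(i,j)\in\mathcal G\setminus\mathcal H$ *exposed* if $t_i+t_j\le1-3\varepsilon$. Put
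$$f_v=\big(1-(y_v-t_v)^+/\varepsilon\big)^+.$$
Then $0\le f_v\le1$ and $\mathbb Ef_v\ge\varepsilon$.

For an exposed arc $e=(i,j)$, the event $f_if_j>0$ implies $s_e(y)>\varepsilon$. By (7), $\mathbb E[f_if_j]\le16\varepsilon^{18}\le\varepsilon^2/2$. Hence $\operatorname{Cov}(f_i,f_j)\le-\varepsilon^2/2$.

The vector $(f_v)$ is an $\varepsilon^{-2}$-Lipschitz function of $w$. By (6), its covariance matrix has largest eigenvalue at most $\varepsilon^{-5}/4$. Its trace is at most $M/4$, so the sum of its squared entries is at most $\varepsilon^{-5}M/16$. Each exposed arc contributes at least $\varepsilon^4/2$ to this sum. There are therefore at most $\varepsilon^{-9}M/8$ exposed arcs.

**Step 4: A fractional cut for the network.** Set $z_v=\min\{1,\max\{y_v,t_v\}+2\varepsilon\}$. Then $z\ge y$ and $\mathbb E(z_v-y_v)\le3\varepsilon$. Also, $s_e(z)=0$ for every unexposed arc outside $\mathcal H$. Using $z$ in (3), and (7) for the exposed arcs, gives
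$$\mathbb E\Phi_{\mathcal G}\le\mathbb E\Psi_{\mathcal H}+3\varepsilon M+\frac{\varepsilon^{-9}M}8\cdot4\varepsilon^{10}\le\mathbb E\Phi_{\mathcal H}+4\varepsilon M.\qquad\square$$

**Theorem 6.** *Suppose that plants have unit capacity and demands are independent with values in $[0,\kappa]$, where $\kappa\ge1$. For every network, all $\alpha,\gamma$ and $0<\varepsilon\le1/2$, some design with at most $(\kappa/\varepsilon)^{O(1)}(m+n+\alpha)$ arcs satisfies*
$$E(\mathcal D)\ge\tfrac34\,\psi(E(\mathcal G))-\varepsilon(m+n)-\kappa.$$
*If $\alpha=0$, the bound improves to $E(\mathcal D)\ge\psi(E(\mathcal G))-\varepsilon(m+n)$.*

*Proof.* We may assume $\gamma\le m$. Define
$$T_{\mathcal D}(d)=\max_{0\le\zeta\le1,\ \lambda\ge0}\{\Phi_{\mathcal D}(w^\zeta,\lambda)-\lambda\alpha-\zeta\gamma\}.$$
This quantity is nonnegative. By (4) and (5), $R_d(\mathcal D)\ge T_{\mathcal D}(d)$. Lemma 3 gives
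$$T_{\mathcal G}(d)\ge\tfrac34\psi(R_d(\mathcal G))-\kappa,$$
and it gives $T_{\mathcal G}(d)\ge\psi(R_d(\mathcal G))$ when $\alpha=0$.

No arc can carry more than one unit, and $\Phi\le M$. The maximum is therefore attained with $\lambda\le\lambda_0=M/\max\{M,\alpha\}$. Let $K=\lceil8\kappa/\varepsilon\rceil$. Rounding $(\zeta,\lambda)$ up to the grid
$$\{(a/K,\ b\lambda_0/K):a,b=1,\dots,K\}$$
lowers the objective by at most $2M/K$.

At each grid point, apply Lemma 4 with weights $w^\zeta/\kappa$, arc capacity $\lambda/\kappa$ and accuracy $K^{-3}$. Let $\mathcal D$ be the union of the $K^2$ designs. It has at most $2\kappa K^{66}(M+\alpha)$ arcs.

At each grid point, $\Phi_{\mathcal G}-\Phi_{\mathcal D}$ is nonnegative and has expectation at most $6\kappa K^{-3}M$. Bounding the largest of these differences by their sum gives
$$\mathbb E\,T_{\mathcal D}\ge\mathbb E\,T_{\mathcal G}-\frac{2M}K-\frac{6\kappa M}K\ge\mathbb E\,T_{\mathcal G}-\varepsilon M.$$
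Jensen's inequality for $\psi$ completes the proof. □

Fixed demands are a special case of independent demands, so the examples in Theorem 5 apply here too. When $\alpha=\gamma=0$, Theorem 6 loses only $\varepsilon(m+n)$. The two multiplicative losses are thus caused entirely by the worst-case disruptions.

## 7. Conclusion

Restrictions on feasible arcs change what sparse flexibility can achieve. A sparse design can always come close to the convex envelope of PCID. Any robustness that the network has beyond this envelope may require an unbounded number of arcs per plant. With unit plant capacities and fixed or independent bounded demands, the optimal asymptotic guarantees are $3/4$ for arc disruptions and $R/(R+\gamma)$ for plant disruptions.

Three questions remain open. When both types of disruption occur, we have proved the product of the two factors optimal only at $\gamma/R=0$ and $1/2$. The threshold $N^{1+\nu/\ln\ln N}$ in Theorems 2 and 5 may not be the largest possible. Finally, our impossibility results concern very large systems, and it would be useful to know which feasibility structures found in practice rule them out.
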